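# Clusters from Noise: The Conductance of Random Hypergraphs with Edge-Dependent Vertex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering on hypergraphs with edge-dependent vertex weights (EDVW) looks for sets of low conductance, measured by the stationary distribution of a non-reversible walk. We ask how small this conductance is when there is nothing to find. Take a random $d$-regular $r$-uniform hypergraph, and give each hyperedge a fixed non-uniform list of vertex weights in random order. The unweighted hypergraph is an expander, yet the optimal EDVW conductance tends to zero, however close to uniform the weights are. If the largest normalized weight is below $1-1/d$, we prove that the optimum is $(c_*+o(1))/\log\log n$ for an explicit constant $c_*$. In this range we also find the order of the gap of Chung's Laplacian and the exponents of the extreme stationary probabilities. Above $1-1/d$, the optimum is at most a negative power of $\log n$.

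## 1 Introduction

Low conductance is the usual evidence that a set of vertices is a cluster. For undirected graphs this evidence has a baseline: a random regular graph has no communities, and its conductance is bounded away from zero [2]. Li, Fu, Liu and He [11] extend conductance, and the PageRank algorithm of Andersen, Chung and Lang [1], to EDVW hypergraphs. In their experiments a hyperedge is a publication, and an author's weight depends on position in the author list. However, no baseline appears to be known in this setting. *If the coauthors and their order are both random, what is the optimal conductance?*

In this work we show that the weights alone create clusters, and we compute their conductance asymptotically (**Theorem 8**). The result covers the author weights of [11] for every $r\ge3$ and $d\ge2$. For $r=2$, it shows that an arbitrarily small random bias on the edges destroys the expansion of a random regular graph. In contrast, small reversible perturbations preserve expansion [14].

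The clusters are not traps, since in the main range of weights the walk locally drifts away from every vertex. Instead, one rare arrangement of weights gathers stationary mass at a vertex, and a second releases it along a branching channel. Every stage of the channel carries the same current, while only its two ends contribute to the boundary. For the matching lower bound we prove an entropy inequality that holds for every ordering of the weights (**Theorem 2**). We combine it with an estimate for the volumes of all connected sets (**Theorem 5**).

## 2 Preliminaries

Logarithms are natural, and $L=\log\log n$. Constants $c,C>0$ may change between occurrences. They depend only on the model parameters and on any subscript. "W.h.p." means with probability tending to one.

### 2.1 Hypergraphs with Random Author Order

**Definition 1** (Random EDVW hypergraph). Fix $d,r\ge2$ with $b=(d-1)(r-1)\ge2$, and a non-uniform probability vector $\gamma_1\ge\dots\ge\gamma_r>0$. Let $r$ divide $dn$. Give each of $n$ vertices $d$ numbered *stubs*, and each of $dn/r$ hyperedges $r$ numbered *slots*. A *configuration* is a bijection between stubs and slots. Every hyperedge has weight 1 and gives weight $\gamma_i$ to the vertex in slot $i$. We write $\mathcal H_n$ for a uniformly random configuration.

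As is standard, $\mathcal H_n$ is simple with probability bounded away from zero. So our results also hold for a uniform simple $d$-regular $r$-uniform hypergraph whose hyperedges are ordered independently at random.

The *incidence graph* has the vertices and hyperedges as *nodes*, and the matched pairs as *links*. Two vertices are *adjacent* if they share a hyperedge, and connectivity of vertex sets refers to this relation. We write $N^j(S)$ for the vertices within distance $j$ of $S$, and $N(S)=N^1(S)$.

### 2.2 Random Walks and Conductance

**Definition 2** (Random walk [5]). From a vertex, follow a uniform stub to a hyperedge, and then move to the vertex in slot $i$ with probability $\gamma_i$. Let $P$ be the transition matrix. For a connected configuration, let $\phi$ be the stationary distribution.

**Definition 3** (Conductance and gap [6, 11]). Put $f=n\phi$ and $Q(u,w)=f(u)P_{u,w}$, and extend both to sets by summation. Stationarity gives $Q(S,\bar S)=Q(\bar S,S)$. Define
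$$\Phi(S)=\frac{Q(S,\bar S)}{\min(f(S),f(\bar S))},\qquad \Phi^*=\min_S\Phi(S),\qquad \lambda=\min_{g}\frac{\frac12\sum_{u,w}\phi(u)P_{u,w}(g(u)-g(w))^2}{\operatorname{Var}_\phi g}.$$
The minima are over nonempty proper subsets and nonconstant functions.

The number $\lambda$ is the gap of Chung's Laplacian, and $\lambda\ge(\Phi^*)^2/2$ [6]. Stationarity also gives
$$f(w)\ge(\gamma_r/d)f(u)\quad\text{for adjacent }u,w.\tag{1}$$

**Table 1: Constants of the model.** Note that $\kappa<b<K$, and that $\kappa>1\iff v>0\iff\gamma_1<1-1/d$.

| Symbol | Definition | Description |
|---|---|---|
| $\kappa$ | $(d-1)(1-\gamma_1)/\gamma_1$ | smallest odds of moving away from a root |
| $K$ | $(d-1)(1-\gamma_r)/\gamma_r$ | largest such odds |
| $v$ | $1-1/d-\gamma_1$ | smallest speed |
| $\ell_i$, $i\ge2$ | $\log\big((d-1)(1-\gamma_1)/\gamma_i\big)>0$ | information in the choice of a child |
| $h$ | $v\sum_{i\ge2}\gamma_i\ell_i/(1-\gamma_1)$ | smallest entropy rate |
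| $\theta$ | $1-\log\kappa/\log K$ | size exponent of the clusters |

## 3 Stationary Flows on Sparse Sets

This section holds for every connected configuration.

### 3.1 The Covering Tree

The universal cover of the incidence graph defines an infinite hypertree $\mathbb T$. The slots and the walk lift to $\mathbb T$. The lift of $f$ still satisfies $fP=f$, since this equation is local.

Root $\mathbb T$ at a vertex $o$, and let $V_j$ be the vertices at depth $j$. Every hyperedge has one parent and $r-1$ children. Call it *inward* if its parent is in slot 1, and *outward* if its parent is in slot $r$.

**Lemma 1.**

(a) $c\kappa^jf(o)\le f(V_j)\le CK^jf(o)$. If all hyperedges down to depth $j$ are inward, then $f(V_j)=\Theta(\kappa^jf(o))$. If all are outward, then $f(V_j)=\Theta(K^jf(o))$.

(b) $Q(u,w)\le KQ(w,u)$, both on $\mathbb T$ and in the configuration.

(c) Let $\kappa>1$. On $\mathbb T$, the walk from $u$ hits $w$ with probability at most $\kappa^{-\operatorname{dist}(u,w)}$, and $P^t_{u,w}\le e^{-ct}$. The expected time spent in a set of diameter $D$ is $O(D+1)$.

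(Proof in Appendix A.1)

### 3.2 An Entropy Inequality

**Definition 4** (Sparse set). Consider the nodes consisting of a vertex set $S$ and the hyperedges meeting it. We call $S$ *$\eta$-sparse* if every subset $U$ of these nodes spans at most $(1+\eta)|U|$ links.

**Theorem 2.** Let $\kappa>1$ and $0<\varepsilon<1$. There is $\eta>0$, independent of the configuration, such that every nonempty $\eta$-sparse set $S$ satisfies
$$(h-\varepsilon)f(S)\le\sum_{u\in S}J(u)\log f(u)+C_\varepsilon Q(S,\bar S),\tag{2}$$
where $J(u)=Q(\bar S,u)-Q(u,\bar S)$. Moreover, with $\rho(S)=|S|\max_Sf/f(S)\in[1,|S|]$,
$$(h-2\varepsilon)f(S)\le\Big(\frac{K-1}{K+1}\log\rho(S)+C_\varepsilon\Big)Q(S,\bar S).\tag{3}$$
(Proof in Appendix A.2)

Thus a sparse set can have a small boundary only if $f$ varies widely on it.

## 4 Conductance of the Random Hypergraph

### 4.1 Structure and Mixing

A *pattern* is a finite rooted hypertree with prescribed slots, in which each vertex has either all of its child hyperedges or none. Put $t_0=\lceil L^2\rceil$ and $T=\lceil\log^4n\rceil$, and let $\mu$ be the uniform distribution on vertices.

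**Lemma 3.** The following hold for $\mathcal H_n$.

(a) For each $\eta>0$ there is $\delta>0$ such that w.h.p. every $S$ with $|S|\le\delta n$ is $\eta$-sparse and has $|N(S)|\ge(b-C\eta)|S|$.

(b) For each $\delta>0$, w.h.p. every $S$ with $\delta n\le|S|\le(1-\delta)n$ cuts at least $c_\delta n$ hyperedges. W.h.p. $\mathcal H_n$ is connected with diameter $O(\log n)$.

(c) W.h.p. every ball of radius $t_0$ in $\mathbb T$ contains $O(t_0)$ lifts of each vertex.

(d) Any prescribed pattern with $o(\log n)$ vertices w.h.p. has two disjoint copies in $\mathcal H_n$.

(Proof in Appendix A.3)

**Lemma 4.** Let $\kappa>1$ and fix $\delta>0$. W.h.p.:

(a) At least $cn$ vertices have $f\ge c$.

(b) $Q(S,\bar S)\ge c_\delta n$ whenever $\delta n\le|S|\le(1-\delta)n$.

(c) $\frac12\phi(w)\le P^t_{u,w}\le\frac32\phi(w)$ for all $u,w$ and $t\ge T$.

(d) $P^t_{u,w}\le e^{-cL^2}$ for all $u,w$ and $t\ge t_0$.

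(e) $\mu P^t(u)\le(\log n)^{10}/n$ for all $u$ and $t\le T$.

(Proof in Appendix A.4)

### 4.2 Volumes of Connected Sets

There is no local formula for $\phi$. Nevertheless, its fluctuations average out on every connected set of about $\log n$ vertices.

**Theorem 5.** Let $\kappa>1$. W.h.p. every connected set $A$ with $|A|\ge(\log n)/L^2$ satisfies $L^{-C}|A|\le f(A)\le L^C|A|$. (Proof in Appendix A.5)

Below this scale, the odds $\kappa$ and $K$ take over.

**Theorem 6.** Let $\kappa>1$. W.h.p.
$$\max f=(\log n)^{1-\log_b\kappa+o(1)},\qquad\min f=(\log n)^{1-\log_bK+o(1)}.$$
Moreover, uniformly over connected sets $S$, writing $|S|=(\log n)^s$,
$$f(S)/|S|\ge(\log n)^{-(1-s)_+(\log_bK-1)-o(1)}.\tag{4}$$
(Proof in Appendix A.6)

### 4.3 Optimal Conductance

Theorem 6 will give $\rho(S)\le(\log n)^{\theta+o(1)}$ for connected $S$, so that (3) bounds the conductance from below. A single pattern shows that nothing is lost in this argument.

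**Theorem 7.** Let $\kappa>1$ and $0<\varepsilon<\theta$. W.h.p. there is a connected set $S$ with
$$|S|=(\log n)^{\theta-\varepsilon+o(1)},\qquad\Phi(S)\le\frac{K+1}{K-1}\cdot\frac{h+o(1)}{(\theta-\varepsilon)L}.$$
Moreover, $\lambda=O(L^{-2})$ w.h.p. (Proof in Appendix A.7)

**Theorem 8** (Main theorem). The following hold w.h.p. for $\mathcal H_n$.

(i) If $\gamma_1<1-1/d$, then
$$\Phi^*=\frac{c_*+o(1)}{\log\log n},\quad\text{where}\quad c_*=\frac{K+1}{K-1}\cdot\frac h\theta,$$
and $\lambda=\Theta\big((\log\log n)^{-2}\big)$.

(ii) If $\gamma_1=1-1/d$, then $\Phi^*=O(1/\log\log n)$.

(iii) If $\gamma_1>1-1/d$, then $\Phi^*\le(\log n)^{-\log_b(1/\kappa)+o(1)}$.

(Proof in Appendix A.8)

## 5 Examples

**Author weights.** The rule of [11] gives the first and last authors the same largest weight. For $r\ge3$ it is non-uniform and has $\gamma_1<1/2$, so part (i) applies for every $d\ge2$. For $d=r=3$ we have $\gamma=(\frac25,\frac25,\frac15)$, $\kappa=3$ and $K=8$, which give $c_*\approx0.97$ and $\theta\approx0.47$. The clique expansion of the same hypergraph has conductance bounded below, by Lemma 3(a,b). The limit is on the scale $\log\log n$, so we draw no numerical conclusion about the data sets of [11].

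**Slightly biased graphs.** Take $r=2$, $d\ge3$ and $\gamma=(\frac12+\varepsilon,\frac12-\varepsilon)$. This is the lazy walk on a random regular graph, with each edge biased in a random direction. Every transition probability changes by a factor in $[1-2\varepsilon,1+2\varepsilon]$. For small $\varepsilon$, part (i) applies with $c_*=\Theta(1/\varepsilon)$.

## 6 Related Works

**Robustness of expansion.** Olesker-Taylor, Sauerwald and Sylvester [14] prove that a bounded-degree regular expander keeps a constant gap under symmetric edge weights whose ratios on adjacent edges are close enough to 1. They also create bottlenecks with large ratios, by a strong drift towards a vertex. Parts (ii) and (iii) use that trap idea. Part (i) shows that the robustness of conductance fails without reversibility, even for random perturbations. Conchon-Kerjan [7] proves constant conductance for random lifts of a fixed chain, where the stationary distribution is explicit.

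**Sparse non-reversible chains.** For the directed configuration model, Bordenave, Caputo and Salez [3] determine the mixing time, and Coste [8] bounds the second eigenvalue of $P$. That eigenvalue is a different quantity from $\lambda$. Caputo and Quattropani [4] find polylogarithmic extremes of $n\phi$, caused by rare trees of depth $\Theta(\log\log n)$. Theorem 6 is an EDVW counterpart of their result, and our patterns build on their picture. Bounding moments by running several walks while exposing the graph is a method of [3, 4]. We know of no earlier determination of the conductance for such models with non-explicit stationary distribution.

**Entropy on trees.** Computing harmonic measure and its entropy from escape probabilities is classical; see Lyons, Pemantle and Peres [12]. Theorem 2 combines this computation with stationarity to obtain an isoperimetric inequality.

## 7 Conclusion

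Random edge-dependent vertex weights create sets of vanishing conductance inside an expander. We determined the optimum asymptotically for $\gamma_1<1-1/d$, and showed that its order changes above that value. For $\gamma_1\ge1-1/d$ we proved only upper bounds. Matching lower bounds there, and hypergraphs with irregular degrees, remain open.

## Appendix A Proofs

### A.1 Proof of Lemma 1

From a non-root vertex, the walk moves up with probability between $\gamma_r/d$ and $\gamma_1/d$. It moves down with probability between $(d-1)(1-\gamma_1)/d$ and $(d-1)(1-\gamma_r)/d$. So the odds of down against up lie in $[\kappa,K]$. They equal $\kappa$ if all incident hyperedges are inward, and $K$ if all are outward.

(a) Let $I_j=Q(V_j,V_{j-1})=\Theta(f(V_j))$. Invariance on the ball of radius $j-1$ gives $I_j=Q(V_{j-1},V_j)$. Hence $I_1=\Theta(f(o))$ and $\kappa I_j\le I_{j+1}\le KI_j$. The first inequality is an equality in the inward case, and the second in the outward case.

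(b) Write $\gamma_e(u)$ for the weight of $u$ in $e$. Since $\mathbb T$ is a tree, there is a positive function $m$ with $m(w)/m(u)=\gamma_e(w)/\gamma_e(u)$ whenever $u,w\in e$. The walk is reversible for $m$, so $g=f/m$ is a positive harmonic function. For adjacent $u,w$, root at $u$. Comparison with a walk on the integers with odds $K$ shows that the walk from $w$ hits $u$ with probability at least $1/K$. Optional stopping gives $g(w)\ge g(u)/K$, and $Q(u,w)/Q(w,u)=g(u)/g(w)$. Summing over pairs of slots gives the claim in the configuration.

(c) Root at $w$. Comparison with odds $\kappa$ gives the hitting bound. The expected increment of the depth is at least $v$ everywhere. By Azuma's inequality, the depth at time $t$ is at most $vt/2$ with probability at most $e^{-ct}$. This gives the other two claims. ∎

### A.2 Proof of Theorem 2

**Step 1: a forest.** Let $\eta\le1/3$. Free groups are residually finite, so the incidence graph has a finite connected cover of girth greater than $1/\eta$. Lifting $S$ and $f$ multiplies each term of (2) by the number of sheets.

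Lifting also preserves sparsity. Indeed, a set with $x_z$ nodes above each node $z$ spans at most $\sum_{zz'}\min(x_z,x_{z'})$ links. Applying sparsity to the level sets of $x$ bounds this by $(1+\eta)\sum_zx_z$. So we may assume that the girth exceeds $1/\eta$.

View the walk on the incidence graph. With $f(e)=\sum_{u\in e}f(u)$, its stationary flows are
$$q(u\to e)=f(u)/d,\qquad q(e\to u)=\gamma_e(u)f(e)/d.$$
Let $U$ consist of $S$ and the hyperedges meeting $S$. The links inside $U$ carry total flow $2f(S)$, counting both directions.

A connected subgraph of $U$ on $s$ nodes is either a tree or has $s>1/\eta$. In both cases it has at most $(1+3\eta)(s-1)$ links. Build a maximum-weight spanning forest of $U$ greedily, weighting links by their flow. For every threshold, it contains at least a fraction $1/(1+3\eta)$ of the links above that threshold. So the omitted links inside $U$ carry flow at most $6\eta f(S)$.

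Call a link *cut* if it touches $U$ and is not in the forest. Let $B$ be the total flow on directed cut links with head in $U$. By (1), each hyperedge $e$ meeting both $S$ and $\bar S$ contributes $\Theta(f(e))$ to $Q(S,\bar S)$. Thus
$$B\le CQ(S,\bar S)+6\eta f(S).\tag{5}$$

**Step 2: a stationary segment.** Choose a directed cut link $I$ with head in $U$, with probability $q(I)/B$. Walk from its head until the first crossing of a directed cut link, $O$. Let $\tau$ count the visits to vertices before that crossing.

The expected numbers of visits, multiplied by $B$, solve the same balance equations on the forest as the stationary masses. The solution is unique, because the walk stops almost surely. Hence $\mathbb E\tau=f(S)/B$, and $\Pr(O=a)=q(a)/B$ for each directed cut link $a$ with tail in $U$. Writing $H$ for Shannon entropy,
$$B\,(H(O)-H(I))=\sum_{\text{head in }U}q\log q-\sum_{\text{tail in }U}q\log q,$$
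where both sums run over directed cut links.

Cut links inside $U$ cancel. Each remaining link joins some $e\in U$ to a vertex outside $S$, and has $\log q=\log f(e)+O(1)$. The net flow into $e$ along these links is
$$\frac1d\sum_{u\in e\cap S}\ \sum_{w\in e\setminus S}\big(f(w)\gamma_e(u)-f(u)\gamma_e(w)\big).$$
Since also $\log f(e)=\log f(u)+O(1)$ for $u\in e$, we obtain
$$B\,\big(H(O\mid I)-H(I\mid O)\big)=\sum_{u\in S}J(u)\log f(u)+O(Q(S,\bar S)).\tag{6}$$

**Step 3: the exit is hard to predict.** Condition on $I$, and root its tree at the head of $I$. Attach a separate absorbing leaf for each directed cut link whose tail is in this tree. Then $O$ is the leaf where the walk stops.

Let $p$ denote the transition probabilities, and $G(z)$ the expected number of visits to $z$. For a child $y$ of $z$, let $\beta_y$ be the probability that the walk from $y$ stops without visiting $z$. We claim that
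$$\beta_y\ge\frac v{1-\gamma_1}\ \text{ if $y$ is a vertex},\qquad\beta_y\ge\frac{dv}{d-1}\ \text{ if $y$ is a hyperedge}.$$
Leaves have $\beta_y=1$, which satisfies both bounds. Otherwise $\beta_y=\sigma/(\sigma+p(y,z))$, where $\sigma=\sum p(y,y')\beta_{y'}$ runs over the children $y'$ of $y$. By induction, $\sigma\ge v$ in both cases. The claim follows because $p(y,z)=1/d$ at a vertex and $p(y,z)\le\gamma_1$ at a hyperedge.

Decomposing at the last visit to $z$, the final leaf lies in the subtree of $y$ with probability $G(z)p(z,y)\beta_y$. Put $\Psi(x)=\sum_ix_i\log(\sum_jx_j/x_i)$. This function is homogeneous of degree one and nondecreasing in each coordinate. By the chain rule, the entropy of the final leaf is
$$\sum_zG(z)\,\Psi\big((p(z,y)\beta_y)_y\big).$$
At a vertex, the $\Psi$ term is at least $v\log(d-1)$. At a hyperedge, the sorted weights of the children dominate $(\gamma_2,\dots,\gamma_r)$, so the term is at least $v\Psi(\gamma_2,\dots,\gamma_r)/(1-\gamma_1)$. These two bounds sum to $h$. Vertices and hyperedges alternate along the walk, so
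$$H(O\mid I)\ge h(\mathbb E\tau-1).\tag{7}$$

**Step 4: the entrance is easy to recover.** Now fix one root in each tree of the forest, independently of $I$. The path from the first node of the segment to its last node goes up $A$ links and then down $D$ links. Here $D\le2\tau+1$.

The segment lifts to $\mathbb T$, and $A\ge a$ requires it to visit the $a$-th ancestor of its first node. Lemma 1(c) gives $\Pr(A\ge a)\le C\kappa^{-a/2}$, so $\mathbb EA\le C$. Given $O,D,A$, there are at most $(d+r)^{A+1}$ choices for $I$. A nonnegative integer variable with mean $x$ has entropy at most $1+\log(1+x)$. Therefore
$$H(I\mid O)\le\log(1+\mathbb E\tau)+C\le\tfrac\varepsilon2\mathbb E\tau+C_\varepsilon.\tag{8}$$
The constants in (5)–(8) do not depend on $\eta$. Combining these bounds and taking $\eta$ small proves (2).

**Step 5: proof of (3).** We have $\sum_SJ=0$. Lemma 1(b) gives
$$|Q(u,w)-Q(w,u)|\le\frac{K-1}{K+1}\big(Q(u,w)+Q(w,u)\big).$$
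So the negative part $J^-$ satisfies $\sum_SJ^-\le\frac{K-1}{K+1}Q(S,\bar S)$. Also $J^-(u)\le f(u)$. With $F=\max_Sf$ and $y=\varepsilon f(S)/|S|$,
$$\sum_SJ\log f\le\sum_SJ^-\log\frac Ff\le\Big(\sum_SJ^-\Big)\log\frac Fy+\sum_{u\in S:f(u)<y}f(u)\log\frac y{f(u)}.$$
The last sum is at most $y|S|=\varepsilon f(S)$, and $F/y=\rho(S)/\varepsilon$. Substituting in (2) gives (3). ∎

### A.3 Proof of Lemma 3

These are standard counting arguments. The expected number of sets of $s$ nodes spanning at least $t$ links is at most
$$(Cn/s)^s\binom{ds}t\Big(\frac{rs}{dn}\Big)^t\le C^s(s/n)^{t-s}.\tag{9}$$

(a) Take $t=\lfloor(1+\eta)s\rfloor+1$ and sum over $s\le\delta'n$. For small $\delta'$ the sum is $o(1)$. So for small $\delta$, both $S$ and $N(S)$ are $\eta$-sparse. If $m$ hyperedges meet $S$, then
$$d|S|\le(1+\eta)(|S|+m),\qquad rm\le(1+\eta)(|N(S)|+m).$$
These give $|N(S)|\ge(b-C\eta)|S|$.

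(b) Let $|S|=xn$, and let $H_2$ be the binary entropy. The stubs of $S$ occupy a uniform set of $dxn$ slots. At most $\exp(n[(d/r)H_2(x)+\xi])$ such slot sets cut fewer than $an$ hyperedges, where $\xi\to0$ as $a\to0$. So the expected number of such $S$ is at most
$$\exp\big(n[(1+d/r-d)H_2(x)+\xi+o(1)]\big).$$
Since $1+d/r-d=(1-b)/r<0$, this is exponentially small for small $a$, uniformly in $x\in[\delta,1-\delta]$. Together with (a), it follows that every ball of radius $C\log n$ contains more than $n/2$ vertices.

(c) Two cycles in an incidence ball of radius $2t_0$ give a subgraph with $s=O(t_0)$ nodes and $s+1$ links. By (9), w.h.p. there is none. In a graph with at most one cycle, a non-backtracking walk between two given nodes is determined by its winding number. So there are $O(t_0)$ such walks of length at most $2t_0$, and these correspond to the lifts.

(d) Try to expose the pattern from each of $\lfloor n^{1/3}\rfloor$ fresh roots, abandoning an attempt when a parent lands in the wrong slot. W.h.p. no new link ever reaches a previously exposed node. The slot reached in a fresh hyperedge is uniform. So the attempts can be coupled with independent trials of success probability $r^{-o(\log n)}=n^{-o(1)}$. ∎

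### A.4 Proof of Lemma 4

Apply Theorem 2 with a fixed $\varepsilon<\min(1,h/4)$, and let $\delta_0$ be given by Lemma 3(a) for the resulting $\eta$.

(a) Suppose $S=\{f>y\}$ has at most $\delta_0n$ vertices. By (1), vertices of $S$ adjacent to $\bar S$ have $y<f\le Cy$. Since $\sum_SJ=0$, the sum in (2) is $O(Q(S,\bar S))$. Hence $f(S)\le CQ(S,\bar S)\le Cyn$. Also $f(\bar S)\le yn$. The total mass is $n$, so this is impossible for a small constant $y$.

(b) By (a) and Lemma 3(b), for each $\delta'>0$ all but $\delta'n$ vertices are within bounded distance of $\{f\ge c\}$. By (1), these vertices have $f\ge c_{\delta'}$. For small $\delta'$, at least half of the hyperedges cut by $S$ contain only such vertices.

(c) Inequality (3), applied to $S$ or $\bar S$, and part (b) give $\Phi^*\ge c/\log n$. Thus $\lambda\ge c/\log^2n$. The diameter bound and (1) give $\min\phi\ge n^{-C}$.

We now use the usual argument of [9, 13]. Write $P=\gamma_rI+(1-\gamma_r)P'$, where $P'$ is stochastic and preserves $\phi$. Expanding the square gives $\|Pg\|^2\le(1-2\gamma_r\lambda)\|g\|^2$ for mean-zero $g\in L^2(\phi)$. Hence $|P^t_{u,w}/\phi(w)-1|\le n^Ce^{-\gamma_r\lambda t}$, which is $o(1)$ for $t\ge T$.

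(d) For $t=t_0$, combine Lemmas 1(c) and 3(c). The quantity $\max_uP^t_{u,w}$ is nonincreasing in $t$.

(e) Let $k=\lceil\log n\rceil$. Run $k$ independent walks of length $t$ from $\mu$, one after another, exposing links when they are first used. For a given walk, let $Z$ consist of $u$ and all nodes visited by earlier walks. To end at $u$, the walk must start in $Z$ or first enter $Z$ through a newly exposed link. Given the past, this has probability at most $CT|Z|/n\le CkT^2/n$. Therefore
$$\mathbb E\big[(\mu P^t(u))^k\big]\le(C\log^9n/n)^k.$$
Markov's inequality and a union bound over $u$ and $t$ finish the proof. ∎

### A.5 Proof of Theorem 5

Let $\mathcal G$ be the event that Lemma 3(a), with a small fixed $\eta$, and Lemma 4 hold. Put $k=\lceil\log n\rceil$. It suffices to treat $k\le|A|\le Ck$. A larger connected set splits into connected pieces of this size, by cutting a bounded-degree spanning tree. A smaller set in the stated range reaches size $k$ after taking a neighborhood of radius $O(\log L)$. By (1), this changes $|A|$ and $f(A)$ by factors of at most $L^C$.

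Each connected set of size at most $Ck$ is the set visited by a *code*, meaning a starting vertex and a list of $O(k)$ pairs of stub and slot numbers. There are $n^{O(1)}$ codes. Fix one, expose its links, and let $A$ be the set it visits. We assume $|A|\ge k$, and show that each bound fails on $\mathcal G$ with probability $n^{-\omega(1)}$.

**Upper bound.** Run $k$ independent walks of length $T$ from $\mu$. Call the portion up to time $T-t_0$ *early*, and the rest *late*. Let $\mathcal D$ be the event that

- every walk ends in $A$, and
- no early vertex of any walk is equal or adjacent to a vertex of $A$ or of another walk.

First fix a configuration in $\mathcal G$ with $f(A)\ge kL^5$. Each walk ends in $A$ with probability at least $f(A)/(2n)$. For $t\le T-t_0$ and every $z$, Lemma 4(d,e) gives
$$\Pr(X_t=z\mid X_T\in A)\le2(\log n)^{10}|A|e^{-cL^2}/f(A).$$
This is smaller than every negative power of $\log n$. The conditioned walks are independent, so a union bound shows that the second requirement holds with conditional probability $1-o(1)$. Thus
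$$\Pr(\mathcal D\mid\mathcal H_n)\ge\tfrac12\big(kL^5/(2n)\big)^k.$$

Next average over configurations, exposing the walks in turn. On $\mathcal D$, consider a walk's first visit to a node exposed by the code or by an earlier walk. It occurs during the last $2t_0$ link crossings, and it uses a newly exposed link. It lands on the code or on the late part of an earlier walk, and these comprise $O(kt_0)$ nodes. Given the past, such a first visit has probability at most $Ckt_0^2/n$. So $\Pr(\mathcal D)\le(CkL^4/n)^k$. Comparing the two estimates,
$$\Pr\big(\mathcal G,\ f(A)\ge kL^5\big)\le2(C/L)^k=n^{-\omega(1)}.$$

**Lower bound.** Let $R=\lceil5\log_{3/2}L\rceil$ and $A'=N^R(A)$. Expose all links of the $m$ hyperedges meeting $N^{R-1}(A)$. On $\mathcal G$ we have $kL^5\le|A'|\le kL^C$ and $f(A')\le L^Cf(A)$. Sparsity gives $rm\le(1+\eta)(|A'|+m)$. Since $r/(r-1)<d$, at least $c|A'|$ stubs of $A'$ remain unexposed.

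Run one walk of length $n$ from $\mu$. Let $W$ be the number of distinct vertices visited, and $Y$ the number of visits to $A'$.

First fix a configuration in $\mathcal G$ with $f(A')\le k/L$. By Lemma 4(c,d), the expected number of visits to $u$ is at least $f(u)/3$. For a walk started at $u$, it is at most $CL^2+2f(u)$. So each vertex with $f\ge c$ is visited with probability at least $c/L^2$. Lemma 4(a) gives $\mathbb EW\ge2c_1n/L^2$ for some $c_1>0$. As $W\le n$,
$$\Pr(W\ge c_1n/L^2)\ge c_1/L^2.$$
Lemma 4(c,e) gives $\mathbb EY\le3k/L$, so $\Pr(Y>kL^2)\le3/L^3$. Hence the event
$$\mathcal B=\{W\ge c_1n/L^2,\ Y\le kL^2\}$$
has probability at least $c/L^2$ in this configuration.

Next average over the unexposed links. Apart from the start, every vertex outside $A'$ is first reached through an unexposed slot. On $\mathcal B$, the walk therefore leaves through at least $cn/L^2$ unexposed slots. Each visit to $A'$ uses at most two of its stubs. While there have been at most $kL^2$ visits, each such departure thus lands in $A'$ with conditional probability at least $ckL^5/n$. Comparison with a binomial variable of mean $ckL^3$ gives $\Pr(\mathcal G\cap\mathcal B)\le e^{-ckL^3}$. Therefore
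$$\Pr\big(\mathcal G,\ f(A')\le k/L\big)\le CL^2e^{-ckL^3}=n^{-\omega(1)}.$$
When $f(A')>k/L$, we have $f(A)\ge kL^{-C}$. ∎

### A.6 Proof of Theorem 6

Let $R=\lceil\log_b\log n\rceil$, and root $\mathbb T$ at a lift of $u$. The level $V_R$ projects into $N^R(u)$ with multiplicity $O(L^2)$, by Lemma 3(c). This ball lies in a connected set of size $\Theta(\log n)$. Lemma 1(a) and Theorem 5 give $f(u)\le\kappa^{-R}L^C\log n$, which is the upper bound on $\max f$.

For $s\ge1$, (4) follows from Theorem 5. For $s<1$, take $R=\lceil(1-s)L/\log(b-C\eta)\rceil$. Then $|N^R(S)|\ge\log n$ by Lemma 3(a). Summing Lemma 1(a) over $S$ gives
$$L^{-C}\log n\le f(N^R(S))\le CK^Rf(S).$$
Since $\eta$ is arbitrary, (4) follows. The case $s=0$ is the lower bound on $\min f$.

Finally, let $R=\lfloor\log_b((\log n)/L)\rfloor$. By Lemma 3(d), the all-inward and all-outward balls of radius $R$ both occur. By Theorem 5, each has mass $(\log n)^{1+o(1)}$. By Lemma 1(a), these masses are $\Theta(\kappa^R)$ and $\Theta(K^R)$ times the respective values of $f$ at the roots. This gives the two remaining bounds. ∎

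### A.7 Proof of Theorem 7

Constants here may depend on $\varepsilon$. Put $M=(\log n)/L$, $\Lambda=(\theta-\varepsilon)L$ and $D=\lceil\log L\rceil$. Build a pattern with root $o$ from three parts.

- **Reservoir.** Take $d-1$ of the hyperedges at $o$, with all their descendants down to depth $R=\lfloor\log_bM\rfloor$. All these hyperedges are inward.
- **Channel.** Start from the remaining hyperedge at $o$. Down to depth $D$, use outward hyperedges and give every vertex label 0. Below that, use inward hyperedges, and give a child in slot $i$ its parent's label plus $\ell_i$. Stop each branch at its first vertex with label at least $\Lambda$. Let $Z$ be the set of these terminal vertices. Let $S$ be the whole channel, including $Z$ and excluding $o$.
- **Shield.** Below $Z$, add $R'=\lfloor\log_b(M/|Z|)\rfloor$ full levels of outward hyperedges. Let $Z'$ be the last level.

In the inward part of the channel, the numbers $e^{-\ell_i}$ sum to 1 over the $b$ children of a vertex. Terminal labels are $\Lambda+O(1)$. Hence $|Z|$ and $|S|$ are both $\Theta(b^De^\Lambda)=(\log n)^{\theta-\varepsilon+o(1)}$. The pattern has $\Theta(M)$ vertices and depth $O(L)$, so it occurs w.h.p. by Lemma 3(d). Fix a copy, and assume that Theorem 5 holds.

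**Step 1: the reservoir makes $f(o)$ large.** Let $I_j$ and $O_j$ be the upward and downward flows between reservoir levels $j$ and $j-1$. Balancing the flow of levels $0,\dots,j-1$ gives $I_j\le O_j+f(o)$. Also $O_1\le f(o)$, and $O_{j+1}=\kappa I_j$ for $1\le j<R$. So $I_j\le C\kappa^jf(o)$, and the reservoir has mass at most $C\kappa^Rf(o)$. Theorem 5 now gives
$$f(o)\ge(\log n)^{1-\log_b\kappa-o(1)}.\tag{10}$$

**Step 2: little mass comes through the shield.** An *excursion* from $z\in\{o\}\cup Z'$ runs until the next visit to $\{o\}\cup Z'$. Decomposing the stationary walk at its last visit to this set gives, for $u\in S$,
$$f(u)=\sum_{z\in\{o\}\cup Z'}f(z)\,\mathbb E_z[\text{visits to $u$ during the excursion}].\tag{11}$$
An excursion that meets $S$ stays inside the pattern, so it can be studied on $\mathbb T$.

Inside the shield the odds are $K$, so an excursion from $Z'$ reaches $S$ with probability at most $CK^{-R'}$. It then spends expected time $O(L)$ there, by Lemma 1(c). Theorem 5 gives $f(Z')\le L^C\log n$. Since $(1-\theta)\log K=\log\kappa$, the total contribution of $Z'$ to $f(S)$ is at most
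$$(\log n)^{1-(1-\theta+\varepsilon)\log_bK+o(1)}=(\log n)^{1-\log_b\kappa-\varepsilon\log_bK+o(1)}.$$
By (10), this is $o(f(o))$. The contribution to $Q(S,\bar S)$ is no larger.

**Step 3: exits from $S$.** An excursion from $o$ enters $S$ at its first step with probability $p=(1-\gamma_r)/d$, and otherwise never enters it. Condition on entering. It reaches depth $D$ before $o$ with probability
$$\frac{1-1/K}{1-K^{-D}}=1-\frac1K+o(1).$$
After that, it ends at $o$ with probability at most $\kappa^{-D}=o(1)$. So the expected number of exits from $S$ to $o$ is $1/K+o(1)$.

Each exit into the shield is followed by a return to $S$ with probability at most $1/K$. So the expected number of such exits is at most $(1-1/K+o(1))/(1-1/K)$. By (11),
$$Q(S,\bar S)\le pf(o)\,(1+1/K+o(1)).\tag{12}$$

**Step 4: time in $S$.** By Lemma 1(c), with probability $1-1/K-o(1)$ the conditioned excursion reaches depth $2D$ and does not return to depth $D$ before reaching $Z$.

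In the inward part of the channel, record the slots below depth $D$ on the path to the current vertex, as a stack. Each step performs one of four operations:

- pop, with probability $\gamma_1/d$;
- replace the top entry, with probability $(1-\gamma_1)/d$;
- push a new entry, with probability $(d-1)(1-\gamma_1)/d$;
- otherwise, do nothing.

The operations are independent, and the height has drift $v$. New entries are independent of the operations and of each other, and equal $i\ge2$ with probability $\gamma_i/(1-\gamma_1)$. The label is the sum of $\ell_i$ over the stack.

Start the clock on reaching depth $2D$. Given the operations, the stack at any fixed time consists of independent samples, apart from at most $D=o(L)$ initial entries. Fix $\xi>0$. Apply Hoeffding's inequality [10], first to the height and then to the entries, and take a union bound over $t\le\Lambda/h$. With probability $1-o(1)$, the label is at most $ht+\xi L$ at each of these times, until the walk hits $Z$ or depth $D$.

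So with probability at least $1-1/K-o(1)$, the conditioned excursion spends at least $(1-o(1))\Lambda/h$ steps in $S$. By (11),
$$f(S)\ge pf(o)\,(1-1/K-o(1))\,\Lambda/h.\tag{13}$$
Theorem 5 gives $f(S)=o(n)$. Dividing (12) by (13) proves the bound on $\Phi(S)$.

**Step 5: the gap.** Take $g(u)=\operatorname{dist}(u,\bar S)$ in Definition 3. The numerator is at most $f(S)/n$, and $f(S)\le CLf(o)$ by (11), Step 2 and Lemma 1(c).

Labels of adjacent channel vertices differ by $O(1)$. So $g\ge cL$ at vertices with label in $[\Lambda/3,2\Lambda/3]$, and an excursion from $o$ that reaches $Z$ spends at least $cL$ steps at such vertices. Thus $\sum_uf(u)g(u)^2\ge cL^3f(o)$. By Cauchy–Schwarz, $\operatorname{Var}_\phi g\ge(1-\phi(S))\sum_u\phi(u)g(u)^2$. Hence $\lambda\le C/L^2$. ∎

### A.8 Proof of Theorem 8

(i) Letting $\varepsilon\to0$ in Theorem 7 gives the upper bound on $\Phi^*$.

For the lower bound, fix a small $\varepsilon>0$. Take $\eta$ from Theorem 2 and $\delta$ from Lemma 3(a). Let $S$ be connected, with $|S|=(\log n)^s\le\delta n$. The bound $\rho(S)\le|S|$ and Theorem 6 give
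$$\frac{\log\rho(S)}L\le\min\big\{s,\ 1-\log_b\kappa+(1-s)_+(\log_bK-1)\big\}+o(1).$$
The first term increases with $s$ and the second is nonincreasing. Both equal $\theta$ at $s=\theta$, so the minimum is at most $\theta$. By (3),
$$\frac{Q(S,\bar S)}{f(S)}\ge\frac{K+1}{K-1}\cdot\frac{h-2\varepsilon-o(1)}{\theta L}.$$

Both $Q(S,\bar S)$ and $f(S)$ add over the connected components of $S$. So this bound holds for every nonempty $S$ with $|S|\le\delta n$. It therefore bounds $\Phi(S)$ whenever $S$ or $\bar S$ has at most $\delta n$ vertices. All other sets have $\Phi(S)\ge c_\delta$, by Lemma 4(b). Letting $\varepsilon\to0$ gives $\Phi^*=(c_*+o(1))/L$. The order of $\lambda$ follows from $\lambda\ge(\Phi^*)^2/2$ and Theorem 7.

(ii), (iii) Let $R=\lfloor\log_b((\log n)/L)\rfloor$. By Lemma 3(b,d), w.h.p. $\mathcal H_n$ is connected and contains two disjoint all-inward balls of radius $R$. One of them has stationary probability at most $1/2$. Let $S$ be its levels $0,\dots,R-1$. By Lemma 1(a),
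$$\Phi(S)\le\frac{C\kappa^R}{\sum_{j<R}\kappa^j}.$$
This is $O(1/L)$ if $\kappa=1$, and at most $(\log n)^{-\log_b(1/\kappa)+o(1)}$ if $\kappa<1$. ∎
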